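# WHAT THE NOISE REVEALS: UPPER AND LOWER BOUNDS FOR POST-SAMPLING UPGRADE OF EULER–MARUYAMA TRAJECTORIES

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a finished run of a stochastic flow sampler can be improved with few or no further model evaluations. The run has $a$ uniform Euler–Maruyama steps in dimension $d$, the noise is additive with covariance $tI/d$, and the drift is bounded together with its first $r\ge2$ derivatives. Error is the root-mean-square distance to the exact endpoint for the same noise. With $b\le a$ extra exact evaluations, we attain error $O(1/(a\sqrt n))$, where $n=1+b+a/d$ and the constant is independent of dimension. When $n$ is at most a small multiple of $d$, we prove a matching lower bound for all adaptive randomized correctors. In this range, $d$ stored steps are worth one new evaluation, and smoothness beyond $C^2$ does not improve the rate. In fixed dimension, the stored trace can be upgraded from order $1$ to order $(r+1)/2$ with no new evaluations. For $d\ge4$, no method using $O(a)$ evaluations has a higher order.

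## 1 Introduction

A sampler for a flow model leaves behind the states it visited and the velocities it computed. If a more accurate version of the sample is requested later, this trace is free, while each new neural function evaluation (NFE) has a cost. It is natural to ask how many evaluations the trace is worth.

*Patch the Path* (Anonymous, 2026) poses the problem of upgrading a finished $a$-step Euler run with $b$ further NFEs. Its method, FixUp-FM, replaces a few steps by Heun steps and transports the changes with rank-one maps read from the trace. For a fixed budget, a $C^2$ field and bounded maps, its output agrees to second order with a selective Euler–Heun rerun. That rerun is in general only first-order accurate. The paper does not determine how close a corrector can get to the exact endpoint.

The obstacle is that a correction needs the Jacobian of the field, and a deterministic Euler trace need not contain it (Proposition 2). Flow models are also sampled with injected noise, however, using the same network (Albergo et al., 2023). Each stochastic step then probes the Jacobian in a fresh random direction.

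We introduce **NoisePatch**, a family of correctors that use these probes, and we prove limits that apply to every corrector. Throughout, the grid is uniform, the noise is additive with covariance $tI/d$, evaluations are exact, and the drift is bounded in $C^r$ with $r\ge2$. Our main result is

$$
\text{optimal worst-case error}\ \asymp\ \frac1{a\sqrt{1+b+a/d}}
\qquad\text{if } b\le a \text{ and } 1+b+a/d\le cd .
$$

The range covers runs of up to order $d^2$ steps and budgets of up to order $d$.

We make three contributions. **(1) Correctors with dimension-free constants.** We attain this rate for every $d$ and every $b\le a$. Without new NFEs, the error is $O(\sqrt d\,a^{-3/2})$. **(2) A matching lower bound.** In the stated range, no corrector improves the rate, even on drifts that are quadratic inside a fixed cutoff. **(3) Optimal order at no cost.** For fixed $d$, post-processing alone attains order $(r+1)/2$. For $d\ge4$, this is the best order of any fresh run with $O(a)$ evaluations.

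## 2 Related work

**Correcting a finished computation.** Recovering the global error from the defect of a computed solution goes back to Zadunaisky (1976). Error-inhibiting schemes gain order through post-processing, but they need a specially designed first pass (Ditkowski et al., 2019). From Anonymous (2026) we take the problem, the trace-based Heun term and the idea of rank-one propagation. Our rank-one estimator is the Gaussian-smoothing estimator of derivative-free optimization (Nesterov & Spokoiny, 2017). Here its probes are supplied by an unmodified Euler–Maruyama run.

**Strong approximation of SDEs.** Methods that use only Brownian increments on the grid cannot in general exceed order $1$ (Clark & Cameron, 1980). Time integrals of the noise allow order $3/2$ for smooth drifts with two evaluations per step (Rößler, 2010; Foster et al., 2024). Pfarr et al. (2026) study higher-order schemes for generative models. For $\alpha$-Hölder drifts with $\alpha\le1$, Euler–Maruyama itself has order arbitrarily close to $(1+\alpha)/2$ (Butkovsky et al., 2021). We borrow heat-kernel cancellation of quadrature errors from this literature (Dareiotis & Gerencsér, 2020), and random evaluation times from methods such as that of Shen & Lee (2019). Theorem 3 shows that after evaluation-free post-processing, the same exponent continues to every integer smoothness.

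**Lower bounds.** Ellinger et al. (2025) prove sharp bounds when information about the Brownian path is limited. Cao et al. (2021) prove an $\Omega(\sqrt d\,N^{-3/2})$ bound for underdamped Langevin dynamics with $N$ freely placed gradient queries. Xun & Price (2026) bound the cost of sampling with approximate scores. Our bound gives the corrector the whole Brownian path and separates the value of prescribed evaluations from that of chosen ones. Its proof adapts the sign-counting method of Alon et al. (1985) to a Brownian matrix integral. We know of no earlier bound on this trade-off.

## 3 Method: NoisePatch

Let $W$ be a Brownian motion in $\mathbb R^d$ with covariance $tI/d$, so that $\mathbb E|W_1|^2=1$. The sampler targets

$$
dX_t=f(X_t,t)\,dt+dW_t,\qquad 0\le t\le1 .
$$

The initial latent is known, and we translate it to $X_0=0$. For $a\ge2$, put $h=1/a$, $t_k=kh$ and $\Delta W_k=W_{t_{k+1}}-W_{t_k}$. The finished run is

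$$
\bar x_{k+1}=\bar x_k+h\bar v_k+\Delta W_k,\qquad \bar v_k=f(\bar x_k,t_k),\qquad 0\le k<a. \tag{1}
$$

Fix $L>0$ and an integer $r\ge2$. The class $\mathcal F_r$ consists of all $C^r$ drifts with $\|D^jf\|\le L$ everywhere for $0\le j\le r$. Derivatives are taken jointly in $(x,t)$ and measured in the multilinear operator norm.

A *corrector with budget $b$* sees the trace (1) and the path $W$. It may randomize and evaluate $f$ at $b$ adaptively chosen points before returning $\widehat X$. Access to $W$ requires no change to the first pass, because the Brownian bridges between grid points can be drawn afterwards. Define

$$
\mathcal E_r(a,b,d)=\inf_{\text{correctors}}\ \sup_{f\in\mathcal F_r}\big(\mathbb E|X_1-\widehat X|^2\big)^{1/2}.
$$

### 3.1 What a correction must estimate

Write $J_k=D_xf(\bar x_k,t_k)$ and $\Delta v_k=\bar v_{k+1}-\bar v_k$. The last velocity $\bar v_a=f(\bar x_a,1)$ is not stored. For $t=t_k+\lambda h$ with $0\le\lambda\le1$, set

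$$
\begin{aligned}
\bar X_t&=\bar x_k+\lambda h\bar v_k+W_t-W_{t_k}, & V_t&=f(\bar X_t,t),\\
\beta_t&=W_t-W_{t_k}-\lambda\Delta W_k, & U_t&=V_t-\bar v_k-\lambda\Delta v_k-J_k\beta_t .
\end{aligned}
$$

Let $Z_k$ and $u_k$ be the integrals of $\beta$ and $U$ over $[t_k,t_{k+1}]$. The bridge areas $Z_k\sim N(0,h^3I/(12d))$ are independent of each other and of all grid increments. Finally, let $e(t)=X_t-\bar X_t$ and $e_k=e(t_k)$, and write $\|\cdot\|_p$ for the $L^p$ norm.

**Proposition 1 (Error recursion).** For $f\in\mathcal F_2$,

$$
e_{k+1}=e_k+\tfrac h2\Delta v_k+J_k(he_k+Z_k)+u_k+\rho_k,\qquad \|\rho_k\|_2\le Ch^{5/2}. \tag{2}
$$

Moreover, for $2\le p<\infty$ and $t\ge t_j$,

$$
\|U_t\|_p+\|e(t)\|_p\le Ch,\qquad \|e(t)-e_j\|_p\le Ch\sqrt{t-t_j}. \tag{3}
$$

The constants depend only on $L$ and $p$ (Appendix B).

The term $\frac h2\Delta v_k$ is the reference correction of FixUp-FM. What remains is to estimate the two Jacobian products and control the sum of the $u_k$.

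### 3.2 Evaluation-free propagation

The minimum-norm matrix sending $\Delta W_k$ to $\Delta v_k$ is $\Delta v_k\Delta W_k^\top/|\Delta W_k|^2$. It acts on one direction out of $d$. Multiplying it by $d$ and replacing the denominator by its mean gives a nearly unbiased estimate of $J_k$:

$$
A_k=\frac dh\,\Delta v_k\Delta W_k^\top .
$$

We use $A_k$ on the accumulated error, where its variance averages out over many steps. Each area $Z_k$ occurs only once and needs a more accurate estimate. For $k\ge6d$, let $\mathbf V_k$ and $\mathbf W_k$ have the columns $\Delta v_j$ and $\Delta W_j$ for $k-6d\le j<k$. Put $\widehat J_k=\mathbf V_k\mathbf W_k^+$, where $+$ denotes the pseudoinverse. Put $\widehat J_k=0$ for $k<6d$.

**Algorithm 1** NoisePatch without new evaluations

1. If $a\le d$, return $\bar x_a$. Otherwise set $\hat e_0=0$.
2. For $k=0,\dots,a-2$, set $\hat e_{k+1}=\hat e_k+\frac h2\Delta v_k+hA_k\hat e_k+\widehat J_kZ_k$.
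3. Return $\bar x_a+\hat e_{a-1}$.

### 3.3 Spending a budget

For $4\le b\le a$, let $N=\lfloor(b-1)/3\rfloor$ and $k_j=\lfloor ja/N\rfloor$. Block $j$ consists of the steps $I_j=\{k_j,\dots,k_{j+1}-1\}$ and has duration $H_j\le2/N$. Draw an independent uniform time $\tau_j$ in each block. Starting from $\eta_0=0$, compute

$$
\eta_{j+1}=\eta_j+\tfrac h2(\bar v_{k_{j+1}}-\bar v_{k_j})+J_{k_j}\Big(H_j\eta_j+\sum_{k\in I_j}Z_k\Big)+H_jU_{\tau_j}, \tag{4}
$$

and return $\bar x_a+\eta_N$.

Each product $J_k\xi$ is replaced by $[f(\bar x_k+\epsilon\xi,t_k)-\bar v_k]/\epsilon$ with $\epsilon=h^3/(1+|\xi|^2)$. This costs one NFE and has error at most $Lh^3$. A block needs two such products and the value $V_{\tau_j}$. Including $\bar v_a$, the cost is $3N+1\le b$.

### 3.4 Higher order in fixed dimension

Divide the run into blocks of $w$ steps, where $w=w(d,r)$ is the constant from Appendix E.1. Append any leftover steps to the last block. If $a<w$, return $\bar x_a$.

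On each block, fit the first $w$ stored velocities by least squares with a polynomial $\hat f(x,t)$ of total degree at most $r+2$. This degree deliberately exceeds the smoothness of $f$. The extra degrees make the errors of different blocks cancel.

Let $\pi$ be the projection onto the ball of radius $\sqrt h$. If $\|D_x\hat f(\bar X_t+\xi,t)\|\le2L$ for all $|\xi|\le\sqrt h$, define

$$
\widehat G(\xi,t)=\hat f(\bar X_t+\pi\xi,t)-\hat f(\bar X_t,t).
$$

Otherwise set $\widehat G(\cdot,t)=0$. Return $\bar x_a+\hat e(1)$, where $\hat e(0)=0$ and

$$
\hat e'(t)=\hat f(\bar X_t,t)-\bar v_k+\widehat G(\hat e(t),t),\qquad t_k<t<t_{k+1}. \tag{5}
$$

This corrector makes no evaluation of $f$.

## 4 Numerical Analysis

### 4.1 The exchange rate between steps and evaluations

**Theorem 1 (Upper bound).** Let $d\ge1$, $a\ge2$, $0\le b\le a$ and $n=1+b+a/d$. For every $r\ge2$,

$$
\mathcal E_r(a,b,d)\le\frac{C}{a\sqrt n},
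$$

where $C$ depends only on $L$ (Appendix C).

**Theorem 2 (Matching lower bound).** There is a constant $c=c(r,L)>0$ such that, for $a\ge2$, $0\le b\le a$ and $n=1+b+a/d\le cd$,

$$
\mathcal E_r(a,b,d)\ge\frac{c}{a\sqrt n}.
$$

The bound already holds on time-independent drifts that are quadratic maps multiplied by a fixed cutoff (Appendix D).

In this range, a budget $b\le a/d$ gains at most a constant factor over using no budget. If also $a\le d$, evaluation-free post-processing gains at most a constant factor over the uncorrected run in the worst case. The optimal gain from $b$ new evaluations is then of order $\sqrt{1+b}$.

The proof explains the factor $d$. For a bilinear drift, a corrector must approximate a matrix integral of the noise by rank-one matrices, one for each evaluation. A stored evaluation supplies a prescribed matrix, so only its coefficient is free. A new evaluation supplies a matrix of the corrector's choice, which has order $d$ free parameters.

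### 4.2 Optimal order without new evaluations

**Theorem 3 (Fixed dimension).** Fix $d\ge1$ and $r\ge2$. The corrector of Section 3.4 gives

$$
\mathcal E_r(a,0,d)\le Ca^{-(r+1)/2}.
$$

If $d\ge4$, every method that knows $W$ and uses at most $a+b$ evaluations in total has worst-case error at least $c(a+b)^{-(r+1)/2}$. The constants depend on $d$, $r$ and $L$ (Appendix E).

Thus, for fixed $d\ge4$, the points visited by Euler–Maruyama are as informative as optimally chosen points, up to a constant factor. For $r\ge3$, the theorem also shows that Theorem 2 needs some restriction on $n$.

### 4.3 Comparison with the noise-free trace

Two elementary observations show why the noise matters.

**Proposition 2 (No noise).** Consider deterministic Euler on a uniform grid.

(i) Suppose the interior state chords used by FixUp-FM are nonzero. With one nonterminal step selected, it returns $\bar x_a+\frac h2(\bar v_{a-1}-\bar v_{a-2})$, whichever step that is.

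(ii) In dimension two, there are two fields, bounded in $C^r$ uniformly in $a$, with identical Euler traces and exact endpoints $h/2$ apart.

By (ii), no evaluation-free corrector of this trace can exceed first order in the worst case (Appendix F).

## 5 Scope

The results concern fidelity to the same sample. Our upper bounds also bound the 2-Wasserstein distance to the law of $X_1$, but our lower bounds do not apply to that distance. The hard drifts are not claimed to arise from a data distribution, and the constant $L$ of a trained network may grow with $d$. We count only model evaluations, assume exact arithmetic, and report no experiments. We have not determined the optimal dependence on $d$ when $n>cd$.

## A Assumptions and notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. For a random matrix, $\|\cdot\|_p$ is the $L^p$ norm of its operator norm. The symbol $\mathbb E_k$ denotes conditioning on $W$ up to time $t_k$, and $P_sg(x)=\mathbb Eg(x+W_s)$.

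Constants in Appendices B–D do not depend on $a$, $b$ or $d$. A centered Gaussian vector satisfies $\|\xi\|_p\le C_p\|\xi\|_2$ in every dimension. Hence

$$
\|\bar X_t-\bar X_s\|_p+\|V_t-V_s\|_p\le C|t-s|^{1/2},\qquad \|J_k-J_j\|_p\le C|t_k-t_j|^{1/2}. \tag{A.1}
$$

These bounds also hold conditionally on the path up to the earlier time.

Correctors are measurable decision rules. We extend them arbitrarily, within the same budget, to answers that no drift in $\mathcal F_r$ produces.

## B Proof of Proposition 1

On step $k$, let $R_t$ be the remainder in the first-order Taylor expansion of $f(\bar X_t,t)$ at $(\bar x_k,t_k)$. The linear terms cancel in $U_t$, leaving $U_t=R_t-\lambda R_{t_{k+1}}$. By (A.1), $\|U_t\|_p\le Ch$.

Put $G(\xi,t)=f(\bar X_t+\xi,t)-V_t$, so that $|G(\xi,t)|\le L|\xi|$. On step $k$,

$$
e'(t)=V_t-\bar v_k+G(e(t),t),\qquad \int_{t_k}^{t_{k+1}}(V_t-\bar v_k)\,dt=\tfrac h2\Delta v_k+J_kZ_k+u_k. \tag{B.1}
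$$

Sum the second identity over the steps from $t_j$ to $t_k$. The first terms telescope to $\frac h2(\bar v_k-\bar v_j)$. Given the grid increments, the second terms sum to a centered Gaussian vector with second moment at most $L^2h^2(t_k-t_j)/12$. The third terms have total $L^p$ norm at most $Ch(t_k-t_j)$. The whole sum therefore has $L^p$ norm at most $Ch\sqrt{t_k-t_j}$.

A partial step of length $s$ adds at most $Cs^{3/2}$. Gronwall's inequality gives $\|e(t)\|_p\le Ch$. Integrating (B.1) from $t_j$ then gives the last bound in (3).

Finally, (2) holds with $\rho_k=\int_{t_k}^{t_{k+1}}[G(e(t),t)-J_ke_k]\,dt$. The integrand has length at most

$$
L|e(t)-e_k|+L\big(|\bar X_t-\bar x_k|+h+|e_k|\big)|e_k|.
$$

By (3), (A.1) and Hölder's inequality, its $L^2$ norm is at most $Ch^{3/2}$. ∎

## C Proof of Theorem 1

### C.1 Cancellation of the residuals

**Lemma 1.** For $f\in\mathcal F_2$, we have $\max_{k\le a}\|\sum_{j<k}u_j\|_2\le C\sqrt d\,h^{3/2}$.

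*Proof.* The martingale differences $u_k-\mathbb E_ku_k$ have norm at most $Ch^2$, so their partial sums are $O(h^{3/2})$. It remains to bound the conditional means.

Put $\psi(s)=\mathbb E_kV_{t_k+s}$ and $g=f(\cdot,t_k)$. Then

$$
\mathbb E_ku_k=\int_0^h\psi(s)\,ds-\tfrac h2\big(\psi(0)+\psi(h)\big).
$$

Because $Df$ is Lipschitz,

$$
\psi(s)=P_sg(\bar x_k)+s\,Df(\bar x_k,t_k)(\bar v_k,1)+O(h^{3/2}).
$$

The trapezoidal rule is exact on the linear term. Integration by parts gives $\mathbb E_ku_k=\phi_k(\bar x_k)+O(h^{5/2})$, where

$$
\phi_k=\int_0^h(\tfrac h2-s)P_s\ell\,ds,\qquad \ell=\frac1{2d}\sum_{i=1}^d\partial_i^2g,\qquad |\ell|\le L/2.
$$

In particular, $|\phi_k|\le Ch^2$.

The density $p_s$ of $W_s$ satisfies $\int|\partial_sp_s|=\mathbb E|\chi_d^2-d|/(2s)\le\sqrt d/s$. Since $\frac h2-s$ has integral zero on $[0,h]$,

$$
|P_{ih}\phi_k|\le Ch^2\sqrt d/i\qquad(i\ge1).
$$

Condition on time $t_{k-i}$, and compare the next $i$ Euler steps with the Gaussian walk whose drift is frozen at $\bar v_{k-i}$. By the chain rule and (A.1), their relative entropy is

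$$
\frac{dh}2\sum_{j=k-i}^{k-1}\mathbb E_{k-i}|\bar v_j-\bar v_{k-i}|^2\le Cd(ih)^2 .
$$

Write $\xi_k=\phi_k(\bar x_k)$. For $1\le i\le\min\{k,\sqrt a\}$, Pinsker's inequality now gives

$$
|\mathbb E_{k-i}\xi_k|\le Ch^2\sqrt d\,(1/i+ih)\le Ch^2\sqrt d/i. \tag{C.1}
$$

Choose $q$ with $2^q\le\sqrt a<2^{q+1}$. The indices $k<2^q$ contribute at most $Ch^{3/2}$. For the others, write

$$
\xi_k=(\xi_k-\mathbb E_{k-1}\xi_k)+\sum_{l=0}^{q-1}(\mathbb E_{k-2^l}-\mathbb E_{k-2^{l+1}})\xi_k+\mathbb E_{k-2^q}\xi_k .
$$

The first terms are martingale differences and contribute at most $Ch^{3/2}$. At level $l$, terms whose indices differ by at least $2^l$ are orthogonal. By (C.1), that level contributes at most $C\sqrt{a2^l}\,h^2\sqrt d\,2^{-l}$, and these bounds sum to $C\sqrt d\,h^{3/2}$. The last terms contribute at most $Cah^2\sqrt d\,2^{-q}\le C\sqrt d\,h^{3/2}$. ∎

### C.2 The least-squares estimate

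We use the following bound (Halko et al., 2011, Proposition 10.4). For a standard Gaussian $d\times6d$ matrix $\mathbf G$ and $t\ge1$,

$$
\mathbb P\Big(\|\mathbf G^+\|\ge\frac{e\sqrt{6d}}{5d+1}\,t\Big)\le t^{-5d}.
$$

Since $\mathbf W_k$ has the law of $\sqrt{h/d}\,\mathbf G$, it follows that $\|\mathbf W_k^+\|_4\le Ch^{-1/2}$.

For $k\ge6d$, we have $\widehat J_k-J_k=(\mathbf V_k-J_k\mathbf W_k)\mathbf W_k^+$ almost surely. The columns of the first factor are

$$
(\Delta v_j-J_j\Delta W_j)+(J_j-J_k)\Delta W_j .
$$

By Taylor's theorem and (A.1), each has $L^4$ norm at most $Ch\sqrt d$. The Frobenius norm of that factor therefore has $L^4$ norm at most $Cdh$. Hence $\mathbb E\|\widehat J_k-J_k\|_F^2\le Cd^2h$. For $k<6d$, use $\|J_k\|_F^2\le dL^2$ instead.

The areas are independent of the grid increments, so for $k\le a-1$,

$$
\Big\|\sum_{j<k}(J_j-\widehat J_j)Z_j\Big\|_2^2=\frac{h^3}{12d}\sum_{j<k}\mathbb E\|J_j-\widehat J_j\|_F^2\le Cdh^3. \tag{C.2}
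$$

### C.3 Error of Algorithm 1

If $a\le d$, the error is at most $Ch$ by (3). Assume $dh<1$.

Gaussian integration by parts gives $\mathbb E_kA_k=\mathbb E_kJ_{k+1}$. Also $|\Delta v_k|\le C(h+|\Delta W_k|)$. Thus, for any vector $\xi$ known at time $t_k$,

$$
\|\mathbb E_kA_k-J_k\|\le C\sqrt h,\qquad
\mathbb E_k|hA_k\xi|^2=d^2\,\mathbb E_k\big[|\Delta v_k|^2\langle\Delta W_k,\xi\rangle^2\big]\le Cdh^2|\xi|^2. \tag{C.3}
$$

The vector $\hat e_k$ is known at time $t_k$. By (2), the difference $\delta_k=e_k-\hat e_k$ satisfies

$$
\delta_k=\sum_{j<k}\Big[hJ_j\delta_j+h(J_j-\mathbb E_jA_j)\hat e_j+h(\mathbb E_jA_j-A_j)\hat e_j+(J_j-\widehat J_j)Z_j+u_j+\rho_j\Big].
$$

The third terms are martingale differences. Apply (C.2), (C.3) and Lemma 1, together with $\|\hat e_j\|_2\le Ch+\|\delta_j\|_2$. This gives

$$
\|\delta_k\|_2^2\le Cdh^3+C(h+dh^2)\sum_{j<k}\|\delta_j\|_2^2 .
$$

Since $dh<1$, Gronwall's inequality yields $\|\delta_{a-1}\|_2\le C\sqrt d\,h^{3/2}$. By (3), $\|e_a-e_{a-1}\|_2\le Ch^{3/2}$. In both cases, Algorithm 1 has error at most $Ch/\sqrt{1+a/d}$.

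### C.4 Error of the budgeted corrector

For $b\le3$, return $\bar x_a$. For $b\ge4$, we have $b/6\le N\le a$. Put $\delta_j=e_{k_j}-\eta_j$. Apart from finite-difference errors of total size $O(h^2)$, equations (2) and (4) give

$$
\begin{aligned}
\delta_{j+1}={}&(I+H_jJ_{k_j})\delta_j+\sum_{k\in I_j}\big[h(J_ke_k-J_{k_j}e_{k_j})+\rho_k\big]\\
&+\sum_{k\in I_j}(J_k-J_{k_j})Z_k+\Big(\sum_{k\in I_j}u_k-H_jU_{\tau_j}\Big).
\end{aligned}
$$

Each of the three forcing terms has partial sums of $L^2$ norm at most $Ch/\sqrt N$:

- For the first, (3) and (A.1) give $\|J_ke_k-J_{k_j}e_{k_j}\|_2\le Ch\sqrt{H_j}$, and the $\rho_k$ total at most $Ch^{3/2}$.
- The summands of the second are orthogonal, each with second moment at most $Ch^3/N$.
- Given $W$, the third terms are independent and centered. Their unconditional second moments are at most $CH_j^2h^2$.

Gronwall's inequality gives error at most $Ch/\sqrt{1+b}$. Choosing the corrector with the smaller of the two bounds proves Theorem 1. ∎

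## D Proof of Theorem 2

Since $n\ge1$, the assumption $n\le cd$ lets us take $d$ larger than any fixed constant. Put $m=\lfloor d/3\rfloor$. Split $x=(x^1,x^2,x^3,x^4)$ with the first three blocks in $\mathbb R^m$, and split $W$ in the same way. Define

$$
M=\int_0^1W^1_t(W^2_t)^\top dt,\qquad M_k=W^1_{t_k}(W^2_{t_k})^\top,
$$

$$
\varrho=\inf_{\alpha\in\mathbb R^a,\ \operatorname{rank}R\le b}\Big\|M-\sum_{k<a}\alpha_kM_k-R\Big\|_F .
$$

### D.1 Rigidity of a Brownian matrix integral

**Lemma 2.** There is an absolute constant $c>0$ such that, if $b\le a$ and $n\le cd$, then $\varrho\ge c/(a\sqrt n)$ with probability at least $0.9$.

We use two published facts.

- If $D\ge p$, then $D$ real polynomials of degree at most $2$ in $p$ variables take at most $(16eD/p)^p$ sign patterns in $\{-,0,+\}^D$ (Warren, 1968, in the form given by Alon, 1995).
- For $N\le m$, the least singular value of a standard Gaussian $m\times N$ matrix is at least $\sqrt m-\sqrt N-t$ with probability at least $1-e^{-t^2/2}$ (Davidson & Szarek, 2001).

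*Proof.* Fix $\epsilon\in(0,1)$ with $(16e/\epsilon)^\epsilon\le e^{0.04}$. Set

$$
N=\Big\lceil\frac{a/m+2b}{\epsilon}\Big\rceil\le Cn .
$$

For small $c$, we have $N\le m/4$. Refine the grid to $a'=a\lceil4N/a\rceil$ equal steps of length $h'$. Since $n\le3a$, we have $4N\le a'\le Ca$.

**Conditioning.** Let $\mathcal H$ be generated by the whole path $W^2$ and the values of $W^1$ on the refined grid. Write $W^1$ as its piecewise linear interpolant plus independent bridges. This splits $M=M^\circ+M'$, where $M^\circ$ and all $M_k$ are $\mathcal H$-measurable.

Let $K$ be the covariance operator on $L^2[0,1]$ of independent standard scalar bridges on the refined steps. Its kernel is nonnegative, vanishes between different steps, and integrates to $h'^3/12$ over the square of each step. Given $\mathcal H$, the rows of $M'$ are independent $N(0,\Sigma)$ vectors, where

$$
\Sigma_{ij}=d^{-1}\langle K^{1/2}W^2_i,K^{1/2}W^2_j\rangle_{L^2}
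$$

and $W^2_i$ is the $i$th coordinate path of $W^2$.

**The spectrum of $\Sigma$.** Let $S\varphi(t)=\int_0^t\varphi$. The functions $K^{1/2}W^2_i$ are independent centered Gaussians with covariance $d^{-1}K^{1/2}SS^*K^{1/2}$. The nonzero eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of $K^{1/2}SS^*K^{1/2}$ are those of $S^*KS$. Expanding in the eigenbasis gives

$$
\Sigma=d^{-2}\sum_l\mu_l\,g_lg_l^\top\ \succeq\ d^{-2}\mu_N\sum_{l\le N}g_lg_l^\top, \tag{D.1}
$$

where the $g_l\in\mathbb R^m$ are independent standard Gaussian vectors.

To bound $\mu_N$, take $N$ disjoint blocks of $q=4\lfloor a'/(4N)\rfloor$ refined steps. Each has length $H=qh'\ge1/(2N)$. Let $\varphi_l$ equal $H^{-1/2}$ on the first half of block $l$, equal $-H^{-1/2}$ on its second half, and vanish elsewhere. These functions are orthonormal.

Each $S\varphi_l$ is a nonnegative tent supported on its block, and it is at least $\sqrt H/4$ on the middle $q/2$ steps. The matrix $\langle S\varphi_l,KS\varphi_{l'}\rangle$ is therefore diagonal, with diagonal entries at least

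$$
\frac q2\cdot\frac{h'^3}{12}\cdot\frac H{16}=\frac{h'^2H^2}{384}.
$$

The min–max principle gives $\mu_N\ge c/(aN)^2$. Apply the singular-value bound to (D.1) with $t=\sqrt m/4$. With probability at least $1-e^{-m/32}$, the matrix $\Sigma$ has $N$ eigenvalues that are at least

$$
\sigma^2:=\frac{cm}{d^2a^2N^2}.
$$

**Counting sign patterns.** Condition on $\mathcal H$ in this event. Let $O\in\mathbb R^{m\times N}$ contain the corresponding orthonormal eigenvectors. Then $\Gamma=M'O$ has $D=mN$ independent centered Gaussian entries, each with variance at least $\sigma^2$.

Right multiplication by $O$ increases neither the Frobenius norm nor the rank. Thus $\varrho$ is at least the distance from $\Gamma$ to the family

$$
\Big(\sum_{k<a}\alpha_kM_k-M^\circ\Big)O+R_1R_2^\top,\qquad R_1\in\mathbb R^{m\times b},\ R_2\in\mathbb R^{N\times b}. \tag{D.2}
$$

The entries of (D.2) are polynomials of degree at most $2$ in $a+b(m+N)\le\epsilon D$ variables. They take at most $(16e/\epsilon)^{\epsilon D}\le e^{0.04D}$ sign patterns.

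Fix one pattern. Call an entry *opposed* if its prescribed sign is $+$ or $0$ and $\Gamma_{ij}\le-\sigma/2$, or if its prescribed sign is $-$ and $\Gamma_{ij}\ge\sigma/2$. Entries are opposed independently, each with probability greater than $0.3$. By Hoeffding's inequality, fewer than $D/10$ are opposed with probability at most $e^{-0.08D}$.

Take a union bound over the patterns. Except with probability $e^{-0.04D}$, every matrix in (D.2) differs from $\Gamma$ by at least $\sigma/2$ in at least $D/10$ entries. Then

$$
\varrho^2\ge\frac{D\sigma^2}{40}\ge\frac{c}{a^2N}\ge\frac{c'}{a^2n}.
$$

For large $m$, the two failure probabilities total less than $0.1$. ∎

### D.2 From rigidity to endpoint error

Let $T_1,\dots,T_m$ be $m\times m$ matrices with independent $N(0,1/m)$ entries, drawn independently of $W$. For a matrix $A$, put $T(A)=(\langle T_i,A\rangle_F)_{i\le m}$. Fix a smooth function $\chi$ equal to $1$ on $[0,20]$ and to $0$ on $[40,\infty)$. Define

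$$
f_T(x)=\Big(0,\ 0,\ \kappa\,\chi(|x^1|^2+|x^2|^2)\,T\big(x^1(x^2)^\top\big),\ 0\Big).
$$

The trilinear form $\langle z,T(y_1y_2^\top)\rangle$ has law $N(0,1/m)$ at each triple of unit vectors. Its norm is at most twice its largest absolute value over three $1/6$-nets, each of size at most $13^m$. A union bound shows that the norm is at most $10$ except with probability $e^{-m}$. On this event, $f_T\in\mathcal F_r$ for a sufficiently small $\kappa=\kappa(r,L)>0$.

The first two blocks of both $X$ and $\bar X$ equal those of $W$. By Doob's inequality, the cutoff equals $1$ along the whole path with probability at least $0.95$. On that event,

$$
X^3_1=W^3_1+\kappa T(M).
$$

Condition on $W$ and the corrector's random seed. The trace is determined by $T(M_0),\dots,T(M_{a-1})$. Each new answer is determined by $T(A)$ for one matrix $A$ of rank at most one, and we reveal $T(A)$ itself.

Orthogonalize these matrices in the order in which they are revealed. Each is determined by the earlier answers. By induction, the components of the $T_i$ orthogonal to their span retain their independent Gaussian laws. Given all answers, $T(M)$ is therefore Gaussian with covariance $s^2I_m/m$, where $s$ is the distance from $M$ to the span. Every member of the span has the form $\sum_k\alpha_kM_k+R$ with $\operatorname{rank}R\le b$, so $s\ge\varrho$.

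Among balls of a given radius, an isotropic Gaussian assigns the most mass to the one centered at its mean. Hence any estimate of $T(M)$ errs by at least $\varrho/2$ with probability at least $\mathbb P(\chi_m^2\ge m/4)$, which exceeds $0.9$ for large $m$.

Combine these events with Lemma 2. With probability at least $1/2$, we have both $f_T\in\mathcal F_r$ and $|X_1-\widehat X|\ge c\kappa/(a\sqrt n)$. Averaging over $T$ proves Theorem 2. ∎

## E Proof of Theorem 3

Constants may now depend on $d$. Let $\mathbb Q$ be the equivalent measure, given by Girsanov's theorem, under which $\bar X$ has the law of $W$. The drift is bounded, so $\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2\le e^{dL^2}$. Consequently,

$$
\|\xi\|_{L^p(\mathbb P)}\le C\|\xi\|_{L^{2p}(\mathbb Q)}. \tag{E.1}
$$

The case $a<w$ follows from (3), so assume $a\ge w$. Block $j$ starts at $s_j=jwh$ and has $w_j\in[w,2w)$ steps. Rescale it by setting

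$$
Y_j(s)=\frac{\bar X_{s_j+sh}-\bar X_{s_j}}{\sqrt h},\qquad F_j(y,s)=f(\bar X_{s_j}+\sqrt h\,y,\ s_j+hs).
$$

Under $\mathbb Q$, the $Y_j$ are independent Brownian paths. Put $R_j=1+\sup_{s\le w_j}|Y_j(s)|$, which has moments of all orders, and $\mathcal B_j=\{|y|\le R_j\}\times[0,w_j]$.

Let $\mathcal P$ be the space of polynomials in $(y,s)$ of total degree at most $r+2$. Let $\Pi_j$ be the componentwise least-squares fit in $\mathcal P$ at the nodes $(Y_j(i),i)$, $0\le i<w$. In these coordinates, $\hat f=\Pi_jF_j$.

### E.1 Stability of the fit

**Lemma 3.** For a suitable $w=w(d,r)$, the fit is almost surely unique, and there are variables $\Lambda_j\ge1$, depending only on $Y_j$, such that every $F$ satisfies

$$
\sup_{\mathcal B_j}\big(|\Pi_jF|+\|D_y\Pi_jF\|\big)\le\Lambda_j\sup_{\mathcal B_j}|F|.
$$

Moreover, $\|\Lambda_jR_j^k\|_{L^8(\mathbb Q)}\le C_k$ for every $k\ge0$.

*Proof.* Let $D=\dim\mathcal P$, and consider a group of $D+r+2$ consecutive nodes. Translate its first node to the origin. The Gram determinant $\Theta$ of the monomials at these nodes is a polynomial in the group's Gaussian increments.

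This polynomial is not identically zero. To see this, choose the spatial positions of the nodes one at a time, increasing the rank of the evaluation matrix whenever possible. Suppose a nonzero $\varphi\in\mathcal P$ vanished at all the chosen nodes. The rank must then have increased at every time $i$ with $\varphi(\cdot,i)\not\equiv0$. There are at most $r+2$ other times, because each contributes a factor $s-i$ to $\varphi$. The rank is thus $D$, a contradiction. Translation does not change the rank.

A nonzero polynomial of degree at most $k$ in a Gaussian vector satisfies $\mathbb Q(|\Theta|\le\epsilon)\le C\epsilon^{1/k}$, with $C$ depending on the polynomial (Carbery & Wright, 2001). Take $w=\nu(D+r+2)$. The block contains $\nu$ groups with independent increments, so their largest determinant $\Theta_*$ satisfies

$$
\mathbb Q(\Theta_*\le\epsilon)\le C^\nu\epsilon^{\nu/k}.
$$

Choose $\nu$ so that $\Theta_*^{-1/2}\in L^9(\mathbb Q)$.

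The least eigenvalue of a Gram matrix is at least its determinant divided by the $(D-1)$st power of its trace. The trace, and the norm of the change of monomial basis under translation, are bounded by polynomials in $R_j$. Hence the coefficients of any $\varphi\in\mathcal P$ are bounded by

$$
CR_j^C\,\Theta_*^{-1/2}\Big(\sum_{i<w}\varphi(Y_j(i),i)^2\Big)^{1/2}.
$$

Least squares does not increase this norm of the nodal values. The lemma follows with $\Lambda_j=1+C'R_j^{C'}\Theta_*^{-1/2}$, by Hölder's inequality. ∎

Apply the lemma to $F_j$ minus its Taylor polynomial of degree $r-1$, which $\Pi_j$ reproduces. This gives

$$
\sup_{\mathcal B_j}\big(|F_j-\Pi_jF_j|+\|D_y(F_j-\Pi_jF_j)\|\big)\le C\Lambda_jR_j^rh^{r/2}. \tag{E.2}
$$

Set $\theta_t=\sup_{|\xi|\le\sqrt h}\|D_x(f-\hat f)(\bar X_t+\xi,t)\|$. Undoing the scaling and using (E.1), we obtain

$$
\|\theta_t\|_{L^4(\mathbb P)}\le Ch^{(r-1)/2}. \tag{E.3}
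$$

### E.2 An extra half order from cancellation

**Lemma 4.** Uniformly in $t\le1$,

$$
\Big\|\int_0^t(f-\hat f)(\bar X_s,s)\,ds\Big\|_{L^2(\mathbb P)}\le Ch^{(r+1)/2}.
$$

*Proof.* By (E.1), it suffices to work in $L^4(\mathbb Q)$. By (E.2), an incomplete block contributes at most $Ch^{1+r/2}$. A complete block contributes $h\mathcal L_jF_j$, where

$$
\mathcal L_jF=\int_0^{w_j}(F-\Pi_jF)(Y_j(s),s)\,ds .
$$

The linear functional $\mathcal L_j$ depends only on $Y_j$, and

$$
|\mathcal L_jF|\le C\Lambda_j\inf_{\varphi\in\mathcal P^d}\sup_{\mathcal B_j}|F-\varphi|. \tag{E.4}
$$

We first remove the time dependence. We have

$$
F_j(y,s)-F_j(y,0)=h\int_0^s\partial_tf(\bar X_{s_j}+\sqrt h\,y,\ s_j+hs')\,ds' .
$$

Expanding $\partial_tf$ to degree $r-2$ approximates this function by a member of $\mathcal P^d$, with error at most $CR_j^{r-1}h^{(r+1)/2}$ on $\mathcal B_j$. Its total contribution over all blocks is thus $O(h^{(r+1)/2})$.

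It remains to bound $h\sum_j\zeta_j$, where $g_j=f(\cdot,s_j)$ and

$$
\zeta_j=\mathcal L_j\big[(y,s)\mapsto g_j(\bar X_{s_j}+\sqrt h\,y)\big].
$$

Taylor's theorem and (E.4) give $\|\zeta_j\|_{L^4(\mathbb Q)}\le Ch^{r/2}$.

Let $\mathbb E^{(l)}$ denote $\mathbb Q$-expectation given the blocks before block $l$. For $1\le i\le j$, the increment $\bar X_{s_j}-\bar X_{s_{j-i}}$ is independent of $Y_j$ and of the path up to $s_{j-i}$. Averaging over it replaces $g_j$ by $P_{iwh}g_j$, based at $\bar X_{s_{j-i}}$.

Placing three derivatives on the heat kernel gives $\|D^{r+3}P_{iwh}g_j\|\le C(ih)^{-3/2}$. Expand this smoothed function to degree $r+2$ and apply (E.4). The result is

$$
|\mathbb E^{(j-i)}\zeta_j|\le Ch^{(r+3)/2}(ih)^{-3/2}=Ch^{r/2}i^{-3/2}.
$$

Now decompose

$$
\zeta_j=\mathbb E_{\mathbb Q}\zeta_j+\sum_{i=0}^j\big(\mathbb E^{(j-i+1)}-\mathbb E^{(j-i)}\big)\zeta_j .
$$

The means have total length at most $Ch^{r/2}$. For fixed $i$, the remaining terms are martingale differences in $j$, with $L^4$ norms at most $Ch^{r/2}(1+i)^{-3/2}$. Burkholder's inequality bounds their partial sums by $C\sqrt a\,h^{r/2}(1+i)^{-3/2}$. Summing over $i$ and multiplying by $h$ proves the lemma. ∎

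### E.3 Propagation

We claim that

$$
|G(\xi,t)-\widehat G(\xi,t)|\le\theta_t|\xi|+L|\xi|^rh^{-(r-1)/2}. \tag{E.5}
$$

If $\widehat G$ was set to zero, then $\theta_t>L$, and the first term suffices. Otherwise, compare both functions with $G(\pi\xi,t)$. The two differences are at most $\theta_t|\xi|$ and $L|\xi|\mathbf 1_{\{|\xi|>\sqrt h\}}$, which proves (E.5).

At $\xi=e(t)$, the right side of (E.5) has $L^2(\mathbb P)$ norm at most $Ch^{(r+1)/2}$, by (3) and (E.3). The function $\widehat G(\cdot,t)$ is always $2L$-Lipschitz. Subtracting (5) from (B.1) and using Lemma 4 gives

$$
\|e(t)-\hat e(t)\|_2\le Ch^{(r+1)/2}+2L\int_0^t\|e(s)-\hat e(s)\|_2\,ds .
$$

Gronwall's inequality proves the upper bound in Theorem 3.

### E.4 Optimality

We use the classical random-bump argument (Bakhvalov, 1959). Let $d\ge4$, and let $y$ and $Y$ be the first three coordinates of $x$ and $W$. Fix a nonzero smooth function $\chi$ supported in $(0,1)^3$, with $0\le\chi\le1$. For $\delta\le1$ and independent fair signs $\varepsilon_z$, let the fourth component of $f$ be

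$$
\kappa\delta^r\sum_{z\in\mathbb Z^3}\varepsilon_z\chi(y/\delta-z),
$$

and let the other components vanish. For small $\kappa$, every such drift lies in $\mathcal F_r$. The fourth coordinate of $X_1-W_1$ is $\kappa\delta^r\sum_z\varepsilon_zo_z$, where $o_z=\int_0^1\chi(Y_t/\delta-z)\,dt$.

These weights satisfy

$$
\mathbb E\sum_zo_z\ge c_0,\qquad \mathbb E\sum_zo_z^2\le C\delta^2,\qquad \mathbb E\,\#\{z:o_z>0\}\le C\delta^{-2}. \tag{E.6}
$$

The first bound holds because $Y_t/\delta$ modulo $\mathbb Z^3$ has a density bounded below for $t\ge1/2$. The second follows from

$$
\iint\mathbb P(|Y_t-Y_s|\le2\delta)\,ds\,dt\le C\int_0^1\min\{1,\delta^3s^{-3/2}\}\,ds\le C\delta^2 .
$$

For the third, split time into intervals of length $\delta^2$. By Brownian scaling, the path meets a bounded expected number of cells during each interval.

Each evaluation reveals at most one sign. Let $\mathcal S$ be the set of revealed cells, so that $|\mathcal S|\le a+b$. Given $W$, the seed and the revealed signs, the other signs remain independent and fair. The mean squared error is therefore at least $\kappa^2\delta^{2r}\,\mathbb E\sum_{z\notin\mathcal S}o_z^2$.

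Choose $\delta=c_1/\sqrt{a+b}$ with $c_1$ small. By Cauchy–Schwarz and (E.6),

$$
\mathbb E\sum_{z\in\mathcal S}o_z\le C\delta\sqrt{a+b}\le c_0/2 .
$$

A second application gives

$$
\frac{c_0}2\le\mathbb E\sum_{z\notin\mathcal S}o_z\le C\delta^{-1}\Big(\mathbb E\sum_{z\notin\mathcal S}o_z^2\Big)^{1/2}.
$$

The worst-case error is thus at least $c\delta^{r+1}$, which completes the proof of Theorem 3. ∎

## F Proof of Proposition 2

(i) On a uniform grid, the propagation map $B_j^\star$ of FixUp-FM sends the state chord $-\frac h2\Delta v_{j-1}$ to the velocity chord $\frac12(\Delta v_{j-1}-\Delta v_j)$. Hence

$$
(I+hB_j^\star)\,\tfrac h2\Delta v_{j-1}=\tfrac h2\Delta v_j,\qquad 1\le j\le a-2 .
$$

Correcting step $p\le a-2$ creates the displacement $\frac h2\Delta v_p$ at node $p+1$. By induction, the displacement at node $a-1$ is $\frac h2\Delta v_{a-2}$. The method sets $B_{a-1}^\star=0$, so this is also the final displacement.

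(ii) Start from the origin and take

$$
f_\pm(x,t)=\Big(t,\ \pm\big(x_1-\tfrac12t(t-h)\big)\Big),
$$

cut off smoothly outside the ball of radius $2$. For both signs, the Euler states are $(\frac12t_k(t_k-h),0)$ and the stored velocities are $(t_k,0)$. The exact solutions have $x_1(t)=t^2/2$ and $x_2(1)=\pm h/4$. ∎
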